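# The Sample Cost of a Decreasing Lyapunov Function in Self-Triggered Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-triggered optimizer of Fazlyab, Nowzari, Pappas, Ribeiro and Preciado keeps the gradient norm of a time-varying objective decreasing at every instant until a tolerance is met. We determine, up to absolute constants, how many samples this guarantee costs for deterministic strategies that sample at their current state. Let the objective be $m$-strongly convex with condition number $\kappa\ge8$ and $L$-Lipschitz Hessian, in dimension at least two. Let $\bar g$ bound the initial gradient norm, and suppose $Q=L\bar g/m^2\ge1$. Halving this bound takes
$$\Theta\big(\min\{Q^{2/3},\ Q^{1/2}\kappa^{1/4},\ \kappa^{3/2}\}\big)$$
samples in the worst case, and we obtain matching bounds for every smaller tolerance. The lower bound holds on time-invariant objectives, even with unlimited memory and curved motion between samples. A memoryless piecewise affine strategy attains it on time-varying objectives without Zeno behavior. Once $\kappa$ exceeds an absolute constant, every triggering rule that gives the same guarantee along the original Newton vector field needs $\Omega(Q)$ samples.

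**Keywords:** Time-varying optimization, self-triggered control, lower bounds, regularized Newton method

## I. Introduction

In this paper, we study how many samples of an objective are needed to steer a state $x(t)$ close to
$$x^\star(t)=\arg\min_{x\in\mathbb R^n}f(x,t),\qquad t\ge0,$$
without ever increasing the Lyapunov function
$$V(t)=\tfrac12\|\nabla_xf(x(t),t)\|^2 .$$
Prediction-correction methods for such problems usually sample periodically [2], [3]. Fazlyab et al. [1] instead hold a Newton-type velocity constant and sample again when an upper bound on $\dot V$ reaches zero. Once $V$ is below a tolerance, a second rule keeps it there. Their Problem 1 asks for the least frequent sampling, but they give no lower bound. We settle the sample count of the first phase up to a constant factor.

From an optimization perspective, the difficulty of this phase is measured by the ratio $Q$ of the initial gradient norm to the scale $m^2/L$ at which Newton's method converges quadratically. The damped Newton method of Polyak and Tremba [4] decreases the gradient norm from iterate to iterate and takes $O(Q)$ damped steps. Cubic regularization [5] and gradient regularization [6]–[8] have better global rates, but their analyses track function values. The analysis in [7], for example, allows the gradient norm to double in one step. With no restriction on the path, the optimal exponent for second-order methods in high dimension is $2/7$ [9], [10]. These results do not determine the cost of keeping $\dot V\le0$ between iterates.

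From a control perspective, this requirement is a common basis for triggered implementations [11]. Vaquero, Mestres and Cortés [12] call a trigger *derivative-based* if it enforces a condition on $\dot V$, and *performance-based* if it enforces only the integrated condition; see also [13]. They show that their performance-based steps are longer. We are not aware of an earlier lower bound for all strategies that keep the gradient norm decreasing in continuous time.

*Statement of contributions:* We consider deterministic strategies that sample at their current state, in dimension $n\ge2$, with $\kappa\ge8$, $Q\ge1$ and a tolerance of at most half the initial gradient bound.

- Theorem 1 bounds from below the number of samples that any strategy with decreasing $V$ needs to reach the tolerance.
- Theorem 2 shows that, when $\kappa$ exceeds an absolute constant, the vector field of [1] needs $\Omega(Q)$ samples under every such trigger.
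- Theorem 3 matches Theorem 1 up to an absolute constant in all parameters. In particular, the dependence on $Q$ can be improved from $Q$ to $Q^{2/3}$, and no further uniformly in $\kappa$.
- Corollary 1 gives a range of parameters in which derivative-based triggering costs a factor $\Omega(\sqrt\kappa)$ more than performance-based triggering.

The lower bounds use the resisting-oracle principle [14]. As in work on certified optimization [15], we count samples on one fixed objective and use perturbations of it to constrain the strategy. The step in our algorithm is the regularized Newton step of [6]–[8]. What is new there is the choice of regularization and damping, and the proof that $V$ decreases throughout the step.

*Notation.* Norms are Euclidean or induced, $e_i$ is the $i$-th basis vector, and $\ln_+s=\max\{0,\ln s\}$. The constants $c,C,c_i,C_i$ and those in $O,\Omega,\Theta$ are positive and absolute. In particular, they do not depend on $n$.

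## II. Preliminaries and Problem Statement

We call $f$ *admissible* if it satisfies the following assumption.

**Assumption 1.** The function $f:\mathbb R^n\times\mathbb R_+\to\mathbb R$ is of class $C^3$. For known positive constants and all $x,x',t$,
$$mI\preceq\nabla_{xx}f(x,t)\preceq KI,\qquad \|\nabla_{xx}f(x,t)-\nabla_{xx}f(x',t)\|\le L\|x-x'\|,$$
$$\|\nabla_{xt}f\|\le C_{xt},\qquad\|\nabla_{xxt}f\|\le C_{xxt},\qquad\|\nabla_{xtt}f\|\le C_{xtt}.$$

These are the assumptions of [1], with $K=C_{xx}$, except that [1] bounds each slice of the third derivative by $C_{xxx}$. The best constants satisfy $C_{xxx}\le L\le\sqrt n\,C_{xxx}$.

The initial point satisfies $\|\nabla_xf(x_0,0)\|\le\bar g$. The tolerance is $\epsilon=\delta^2/2$, and both $\bar g$ and $\delta>0$ are known. Throughout, we assume
$$\kappa:=K/m\ge8,\qquad Q:=L\bar g/m^2\ge1,\qquad\delta\le\bar g/2 .$$

A *strategy* samples at times $0=t_0<t_1<\cdots$. At time $t_k$ it receives the value and all existing derivatives of $f$ at $(x_k,t_k)$, where $x_k=x(t_k)$. From everything received so far, it deterministically chooses $t_{k+1}$ and a $C^1$ path $x:[t_k,t_{k+1}]\to\mathbb R^n$ starting at $x_k$. As in [1], the speed is not constrained.

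A strategy is *monotone* if $\max\{V(t),\epsilon\}$ is nonincreasing for every admissible $f$ and every such $x_0$. The algorithm of [1] is monotone by design. It uses the constant velocity
$$\dot x(t)=-\nabla_{xx}^{-1}f(x_k,t_k)\big[\alpha\nabla_xf(x_k,t_k)+\nabla_{xt}f(x_k,t_k)\big],\qquad\alpha>0. \tag{1}$$

Let $T$ be the first time at which $V\le\epsilon$, and let $N$ be the number of samples taken before $T$. We put $N=\infty$ if the tolerance is never reached.

**Problem 1.** Find the smallest worst-case value of $N$ among monotone strategies, and attain it with piecewise affine motion and inter-sample times bounded away from zero.

The answer is expressed through
$$\Gamma(q)=\min\{q^{2/3},\ q^{1/2}\kappa^{1/4},\ \kappa^{3/2}\},$$
$$\Lambda=\Gamma(Q)+\kappa^{3/2}\ln_+\min\Big\{\frac{\bar g}{\delta},\frac{Q}{\kappa^{5/2}}\Big\}+\ln\ln\Big(3+\frac{m^2}{L\delta}\Big). \tag{2}$$

## III. Lower Bounds

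In this section $n\ge2$, and all objectives are smooth and independent of time. The main instance is the quadratic valley
$$f_0(x)=mx_1^2+\tfrac K4(x_2^2+\dots+x_n^2).$$

The idea is as follows. Moving along the valley floor with gradient norm $g$ lowers $V$ by about $mg$ per unit length. Over an unsampled stretch of length $\ell$, however, the valley might have bent. A transversal gradient of order $\ell\min\{L\ell,K\}$ might have built up, and it might still be growing at a rate of order $\min\{L\ell,\sqrt{mK}\}$. The product of these two quantities must be $O(mg)$ for $V$ to decrease. This limits $\ell$, and covering the distance $g/m$ then takes about $\Gamma(Lg/m^2)$ steps.

### A. Hidden Bends

The first lemma shows that such a bend is compatible with Assumption 1 on all of $\mathbb R^n$.

**Lemma 1.** There is $c_0\in(0,1/16]$ with the following property. Let $z\in\mathbb R^n$, let $e\perp e_1$ be a unit vector, and let $\ell>0$ and $0<b\le c_0\min\{L\ell,K\}$. Then there is $A\in[0,b\ell/(8c_0)]$ such that, whenever
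$$|\beta|\le b,\qquad|a|\le\min\{b,\sqrt{mK}/4\},$$
some smooth function $p$ satisfies:

1. $f_0+p$ is admissible;
2. $p(x)=0$ for $x_1\le z_1-\ell$;
3. $\nabla p(z)=Ae_1+\beta\ell e$ and $\nabla^2p(z)=a(e_1e^\top+ee_1^\top)$.

*Proof.* See Appendix A.

### B. Blind Levels

Run a monotone strategy on $f_0$ and suppose $N<\infty$. Write $G(t)=\nabla f_0(x(t))$, and call $-G_1(t)=-2mx_1(t)$ the *level* of the state. Suppose that the initial level $u_0$ exceeds $\delta$.

For $u\in(\delta,u_0]$, let $\sigma(u)<T$ be the first time at which the level equals $u$. Let $w(u)$ be the norm of the part of $G(\sigma(u))$ orthogonal to $e_1$, and put
$$W(u)=V(\sigma(u))=\tfrac12\big(u^2+w(u)^2\big).$$
Since the strategy is monotone, $W$ is nondecreasing in $u$.

Call $u$ *regular* if $\sigma(u)$ is not a sampling time and $\dot x_1(\sigma(u))\ne0$. Almost every level is regular, because the critical values of a $C^1$ function of one variable form a null set. Near a regular level, $\sigma$ is a local inverse of the level. Hence, at time $\sigma(u)$,
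$$\dot G_1>0,\qquad W'(u)=-\dot V/\dot G_1\ge0. \tag{3}$$

Call $u$ *$\ell$-blind* if every sample taken before $\sigma(u)$ has level greater than $u+2m\ell$. A sample of level $u'$ can prevent only the levels in $[u'-2m\ell,u')$ from being $\ell$-blind.

At a blind level, the strategy must decrease $V$ fast enough on $f_0$ to be safe against every hidden bend. To state this, put $C_0=400/c_0^2$ and $\ell_0=20m/(c_0L)$, and note that $2m\ell_0\le C_0m^2/L$.

**Lemma 2.** Let $u\ge6\delta/5$ be regular.

(a) If $u$ is $\ell$-blind and $0<b\le c_0\min\{L\ell,K,u/\ell\}$, then
$$W'(u)\ge\frac{\ell b}{2m}\min\{b,\sqrt{mK}/4\}.$$

(b) If $u$ is $\ell_0$-blind, $\kappa\ge C_0$, $Lu/m^2\ge C_0$ and $w(u)\ge u$, then $W'(u)\ge5w(u)$.

*Proof.* See Appendix B.

Part (a) gives the cost of crossing one scale of levels.

**Lemma 3.** There are $c_1,C_1$ such that the following holds. If $2\delta\le v\le u_0$, $W(v)\le8v^2$ and $\Gamma(Lv/m^2)\ge C_1$, then at least $c_1\Gamma(Lv/m^2)$ of the samples taken before $T$ have level in $[3v/4,5v/4]$.

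*Proof.* See Appendix C.

A strategy could try to escape Lemma 3 at later scales by rotating the gradient into the stiff directions, which would violate $W(v)\le8v^2$. Part (b) shows that this rotation is itself expensive.

**Lemma 4.** Suppose that $G(0)=-\bar ge_1$, $\kappa\ge C_0$, $2\delta\le v\le\bar g$ and $Lv/m^2\ge2C_0N$. Then $W(v)\le8v^2$.

*Proof.* See Appendix D.

### C. Number of Samples

The remaining terms of (2) come from a second instance. The iterated logarithm below is familiar from the oracle lower bounds in [9].

**Lemma 5.** On the objective $m\|x\|^2$ with $\|x_0\|=\bar g/(2m)$, every monotone strategy has
$$N\ge c\Big[\ln\min\{\bar g/\delta,Q\}+\ln\ln\big(3+m^2/(L\delta)\big)\Big].$$

*Proof.* See Appendix E.

**Theorem 1.** Let $n\ge2$, $\kappa\ge8$, $Q\ge1$ and $\delta\le\bar g/2$. For every deterministic monotone strategy, there are an admissible time-invariant quadratic objective and an initial point with gradient norm $\bar g$ for which $N\ge c\Lambda$.

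**Theorem 2.** Suppose in addition that $\kappa\ge C_0$. Consider a monotone strategy that uses the velocity (1), with any triggering rule and with $\alpha>0$ chosen freely at each sample. Then $N\ge Q/(10C_0)$ on $f_0$ for some initial point with gradient norm $\bar g$.

*Proof of Theorems 1 and 2.* See Appendix F.

## IV. Self-Triggered Strategy

### A. Step and Triggering Time

At time $t_k$, let
$$g_k=\|\nabla_xf(x_k,t_k)\|,\qquad H_k=\nabla_{xx}f(x_k,t_k),\qquad Q_k=Lg_k/m^2 .$$
Choose a regularization $\lambda_k$, a damping factor $s_k$ and a rate $\gamma_k$ by
$$(\lambda_k,s_k,\gamma_k)=\begin{cases}\Big(2m\Gamma(Q_k),\ \tfrac12,\ \dfrac1{8+18\Gamma(Q_k)}\Big),&Q_k\ge\frac14,\\[2mm]\big(0,\ 1-Q_k,\ Q_k/5\big),&0<Q_k<\frac14 .\end{cases}$$
The displacement and its duration are
$$\Delta_k=-s_k(H_k+\lambda_kI)^{-1}\nabla_xf(x_k,t_k),\qquad\tau_k=\frac{\gamma_kg_k}{5(C_{xt}+C_{xxt}g_k/m)}. \tag{4}$$

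**Lemma 6.** Let $f$ be admissible and $g_k>0$. If $\dot x=\Delta_k/\tau_k$ on $[t_k,t_k+\tau_k]$, then
$$\dot V(t)\le-\gamma_kV(t_k)/\tau_k$$
throughout this interval. If $Q_k<1/4$, the gradient norm at the end of the interval is at most $2Q_kg_k$.

*Proof.* See Appendix G.

### B. Implementation

**Algorithm 1.** Given $m,K,L,C_{xt},C_{xxt}$ and $\delta$, repeat for $k=0,1,\dots$:

1. Sample the gradient and the Hessian at $(x_k,t_k)$.
2. If $g_k>\delta/2$, move with velocity $\Delta_k/\tau_k$ until $t_{k+1}=t_k+\tau_k$.
3. Otherwise, remain at $x_k$ until $t_{k+1}=t_k+\delta/(2C_{xt})$.

**Theorem 3.** Let $n\ge1$, $\kappa\ge8$, $Q\ge1$ and $\delta\le\bar g/2$. Algorithm 1 is monotone, and its inter-sample times are bounded away from zero. For every admissible time-varying objective and every initial point with gradient norm at most $\bar g$, it has $N\le C\Lambda$.

*Proof.* See Appendix H.

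Theorems 1 and 3 solve Problem 1 for $n\ge2$: the optimal worst-case number of samples is $\Theta(\Lambda)$.

**Remark 1.** The bounds on the time variation affect the duration of the steps, but not the bound on $N$. We make no optimality claim for the samples taken after time $T$. From then on, one may switch to the second phase of [1], which also exploits $\nabla_{xt}f$.

## V. Comparison

*Effect of $\kappa$:* For $\delta=\bar g/2$ and $n\ge2$, the optimal count has three regimes.

| Condition number | Optimal number of samples |
|---|---|
| $\kappa\le Q^{2/5}$ | $\Theta(\kappa^{3/2})$ |
| $Q^{2/5}\le\kappa\le Q^{2/3}$ | $\Theta(Q^{1/2}\kappa^{1/4})$ |
| $\kappa\ge Q^{2/3}$ | $\Theta(Q^{2/3})$ |

For $\kappa\ge C_0$, the vector field (1) needs $\Omega(Q)$ samples in all three regimes. No refinement of the triggering functions of [1] can therefore close the gap. The direction of motion has to change.

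*Effect of the trigger:* Call a strategy *performance-based* if it only has to satisfy $V(t)\le\max\{V(t_k),\epsilon\}$ on each $[t_k,t_{k+1}]$.

**Corollary 1.** Under the hypotheses of Theorem 1, suppose that $L\delta/m^2\ge\kappa^{5/2}$. Monotone strategies need $\Theta(\kappa^{3/2}\ln(\bar g/\delta))$ samples in the worst case, whereas a performance-based strategy needs only $O(\kappa\ln(\bar g/\delta))$.

*Proof.* The first claim follows from (2), since $Q/\kappa^{5/2}\ge\bar g/\delta$. For the second, replace (4) in Algorithm 1 by the gradient step $\Delta_k=-\nabla_xf(x_k,t_k)/K$ with $\tau_k=g_k/(2\kappa C_{xt})$. For $s\in[0,1]$,
$$\nabla_xf(x_k+s\Delta_k,t_k)=(I-s\bar H/K)\nabla_xf(x_k,t_k),$$
where $\bar H$ is an average of Hessians. This vector has norm at most $(1-s/\kappa)g_k$. The time variation adds at most $sg_k/(2\kappa)$, so the gradient norm at time $t_k+s\tau_k$ is at most $(1-s/(2\kappa))g_k$. ∎

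*Effect of the dimension:* For $n=1$, Lemma 6 remains true with $\Gamma(q)$ replaced by $\min\{q^{1/2},\kappa\}$, as noted in Appendix G. Halving the gradient norm then takes $O(\min\{Q^{1/2},\kappa\})$ samples. The hypothesis $n\ge2$ in Theorem 1 is therefore necessary.

## VI. Conclusion

We determined, up to absolute constants, the number of samples needed to reach a tolerance while the gradient norm decreases at every instant. The obstruction is a bend of the objective between samples, which exists already in the plane. A damped and regularized Newton step with constant velocity attains the bound, while the unregularized Newton field does not. Our lower bounds leave open the cost for randomized strategies that may fail with small probability, and for strategies that may sample away from their current state.

## Appendix

### A. Proof of Lemma 1

Let $S=[\frac14,\frac34]\cup[\frac54,\frac74]$. Fix smooth functions $\chi,\omega:\mathbb R\to[0,1]$ such that:

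- $\chi=1$ on $[\frac34,\frac54]$ and $\chi=0$ outside $(\frac14,\frac74)$;
- $\omega=1$ on $S$, $\omega(1)=0$, and $\omega=0$ outside $(0,2)$.

Let $B''=\omega$ with $B=0$ on $(-\infty,0]$, and put $\Psi(\xi)=(\beta+a(\xi-1))\chi(\xi)$. For an absolute constant $M\ge1$, the function $\Psi$ and its first three derivatives are bounded by $Mb$. Outside $S$ we have $\Psi''=0$ and $|\Psi'|\le|a|$.

Define
$$p(x)=\ell^2\big[\Psi(\xi)\sin\eta+2MbB(\xi)\big],\qquad\xi=1+\frac{x_1-z_1}{\ell},\quad\eta=\frac{\langle e,x-z\rangle}{\ell}.$$
Property 2 is immediate. The Hessian of $p$ vanishes on the orthogonal complement of $\{e_1,e\}$. In the basis $(e_1,e)$ it equals
$$\begin{pmatrix}\Psi''\sin\eta+2Mb\,\omega&\Psi'\cos\eta\\ \Psi'\cos\eta&-\Psi\sin\eta\end{pmatrix}. \tag{5}$$
Evaluating at $\xi=1$, $\eta=0$ gives property 3, with $A=2Mb\ell B'(1)\in[0,2Mb\ell]$. This number does not depend on $\beta$ or $a$. We take $c_0\le1/(16M)$, so that $A\le b\ell/(8c_0)$ and $Mb\le K/16$.

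It remains to check admissibility. If $\xi\in S$, the quadratic form (5) at $(v_1,v_2)$ is at least
$$Mb\,v_1^2-2Mb|v_1v_2|-Mb\,v_2^2\ge-2Mb\,v_2^2 .$$
If $\xi\notin S$, it is at least
$$-2|a||v_1v_2|-Mb\,v_2^2\ge-mv_1^2-(a^2/m+Mb)v_2^2 .$$
Since $a^2/m\le K/16$, both bounds are at least $-mv_1^2-\frac K8v_2^2$. As $\nabla^2f_0=\operatorname{diag}(2m,K/2,\dots,K/2)$, it follows that $\nabla^2(f_0+p)\succeq mI$.

The norm of (5) is at most $4Mb\le K/4$, so $\nabla^2(f_0+p)\preceq KI$. Finally, $p$ depends on only two orthonormal coordinates, and its third derivative has norm at most $Cb/\ell\le Cc_0L$. This is at most $L$ when $c_0$ is small enough. ∎

### B. Proof of Lemma 2

Suppose $u$ is $\ell$-blind and $0<b\le c_0\min\{L\ell,K,u/\ell\}$. Apply Lemma 1 at $z=x(\sigma(u))$. Then $A\le u/8$.

The function $p$ vanishes near every sample taken before $\sigma(u)$. The strategy therefore follows the same path on $f_0+p$ as on $f_0$ until the first sample after $\sigma(u)$. At time $\sigma(u)$, the gradient of $f_0+p$ has first component $-u+A$, so its norm is at least $7u/8>\delta$. Monotonicity on $f_0+p$ thus gives
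$$\Big\langle G+Ae_1+\beta\ell e,\ \dot G+a\langle e,\dot x\rangle e_1+a\dot x_1e\Big\rangle\le0 .$$
Here $\dot G_1=2m\dot x_1>0$ and $\langle e,\dot G\rangle=\frac K2\langle e,\dot x\rangle$. Put $\theta=\langle e,\dot G\rangle/\dot G_1$. Expanding, dividing by $\dot G_1$ and using (3), we obtain
$$W'(u)\ge A+\frac{\beta\ell a}{2m}+\beta\ell\theta+a\Big(\frac{\langle e,G\rangle}{2m}-\frac{2(u-A)\theta}{K}\Big). \tag{6}$$

(a) Take $e=e_2$ and $(\beta,a)=\pm(b,\min\{b,\sqrt{mK}/4\})$. Averaging the two instances of (6) cancels the last two terms. Since $A\ge0$, the claim follows.

(b) Take $\ell=\ell_0$, $\beta=0$ and $a=b=20m$. This choice is allowed: $b=c_0L\ell_0$, the condition $\kappa\ge C_0$ gives $b\le\min\{c_0K,\sqrt{mK}/4\}$, and $b\ell_0=c_0C_0m^2/L\le c_0u$.

Let $e$ be the direction of the part of $G$ orthogonal to $e_1$, so that $\langle e,G\rangle=w$. By (3), $0\le W'(u)=u-w\theta$, and hence $\theta\le u/w\le1$. Therefore
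$$\frac{2(u-A)\theta}{K}\le\frac{2u}{K}\le\frac{w}{4m}.$$
Now (6) gives $W'(u)\ge aw/(4m)=5w$. ∎

### C. Proof of Lemma 3

Put $q=Lv/m^2$ and $\nu=c_1\Gamma(q)$. We will choose $C_1\ge1/c_1$, so that $\nu\ge1$. Let
$$\ell=\frac{v}{16m\nu},\qquad b=c_0\min\Big\{L\ell,K,\frac{v}{2\ell}\Big\},\qquad a=\min\{b,\sqrt{mK}/4\}.$$

Suppose that fewer than $\nu$ of the samples have level in $[3v/4,5v/4]$. Since $2m\ell=v/(8\nu)\le v/8$, no other sample affects blindness in $[3v/4,v]$. The $\ell$-blind levels in this interval therefore have measure at least $v/4-v/8=v/8$. As $W$ is nonnegative and nondecreasing, Lemma 2(a) gives
$$8v^2\ge W(v)\ge\int_{3v/4}^vW'(u)\,du\ge\frac v8\cdot\frac{\ell ba}{2m}.$$
Thus $D:=\ell ba/(mv)\le128$. We bound $D$ from below in each of the three cases for $b$.

If $b=c_0L\ell$, then $\nu\le c_1q^{2/3}$ and $\nu\le c_1q^{1/2}\kappa^{1/4}$ give
$$D=\min\Big\{\frac{c_0^2q^2}{(16\nu)^3},\frac{c_0q\sqrt\kappa}{4(16\nu)^2}\Big\}\ge\min\Big\{\frac{c_0^2}{(16c_1)^3},\frac{c_0}{4(16c_1)^2}\Big\}.$$

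If $b=c_0K$, then $a\ge c_0\sqrt{mK}$, and $\nu\le c_1\kappa^{3/2}$ gives
$$D\ge\frac{c_0^2\kappa^{3/2}}{16\nu}\ge\frac{c_0^2}{16c_1}.$$

If $b=c_0v/(2\ell)$, then $\nu\ge c_1C_1$ and $\kappa^{3/2}\ge\Gamma(q)\ge C_1$ give
$$D=\frac{c_0}{2}\min\Big\{8c_0\nu,\frac{\sqrt\kappa}{4}\Big\}\ge\frac{c_0}{2}\min\Big\{8c_0c_1C_1,\frac{C_1^{1/3}}{4}\Big\}.$$

Choosing first $c_1$ small and then $C_1$ large makes all three bounds exceed $128$. This is a contradiction. ∎

### D. Proof of Lemma 4

On $[v,\bar g]$, define
$$Z(u)=\ln\operatorname{median}\big\{2u,\ \sqrt{2W(u)},\ 4u\big\}.$$
This function is nondecreasing, and $Z(\bar g)=\ln(2\bar g)$.

Let $u\in[v,\bar g]$ be regular and $\ell_0$-blind. If $2u\le\sqrt{2W(u)}\le4u$, then $u\le w\le4u$. Since $N\ge1$, we have $Lu/m^2\ge C_0$, and Lemma 2(b) gives
$$W'(u)\ge5w\ge u+w^2/u=2W(u)/u .$$
Hence $(\ln\sqrt{2W})'\ge1/u$ at such a level. The functions $\ln(2u)$ and $\ln(4u)$ have derivative $1/u$. Therefore $Z'(u)\ge1/u$ at almost every $\ell_0$-blind level.

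The remaining levels have measure at most $NC_0m^2/L\le v/2$, so the integral of $1/u$ over them is at most $1/2$. Consequently
$$Z(\bar g)-Z(v)\ge\ln(\bar g/v)-\tfrac12 .$$
This gives $Z(v)\le\ln(2v)+\frac12<\ln(4v)$, and so $\sqrt{2W(v)}<4v$. ∎

### E. Proof of Lemma 5

Assume $N<\infty$, and put $g_k=2m\|x_k\|$. Let $h(g)=c_2\min\{g,Lg^2/m^2\}$ for a small constant $c_2\le1/4$. We claim that if $t_k<T$ and $h(g_k)>\delta$, then the gradient norm exceeds $h(g_k)$ throughout $[t_k,t_{k+1}]$.

Write $h=h(g_k)$ and $r=\|x_k\|$. By monotonicity, all samples up to time $t_k$ have norm at least $r$. If the claim fails, then during $[t_k,t_{k+1}]$ the path passes through a point $z$ of norm $h/m\le r/2$, and later through a point $z'$ of norm $h/(2m)$.

Fix a smooth function $\zeta$ with $\zeta=1$ on $[0,\frac14]$ and $\zeta=0$ on $[\frac12,\infty)$. Set
$$p(x)=-2m\langle z,x\rangle\,\zeta(\|x\|^2/r^2).$$
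The second and third derivatives of $p$ have norms at most $Ch/r\le2Cc_2m$ and $Ch/r^2\le4Cc_2L$. For small $c_2$, the objective $m\|x\|^2+p$ is therefore admissible.

Since $p$ vanishes near all samples up to time $t_k$, the strategy follows the same path on this objective until $t_{k+1}$. For $\|x\|\le r/2$, the perturbed gradient is $2m(x-z)$. It is zero at $z$ and has norm at least $h>\delta$ at $z'$. This contradicts monotonicity and proves the claim.

Define $q_0=Q$ and $q_{k+1}=c_2\min\{q_k,q_k^2\}$. Since $h$ is increasing, induction shows that $t_k<T$ and $Lg_k/m^2\ge q_k$ as long as $q_k>L\delta/m^2$. Thus $q_N\le L\delta/m^2$.

If $c_2^NQ\ge1$, then $q_N=c_2^NQ$, so $c_2^N\le\delta/\bar g$. In either case,
$$c_2^{-N}\ge\min\{Q,\bar g/\delta\}.$$
Moreover, $a_k=c_2\min\{q_k,1\}$ satisfies $a_0=c_2$ and $a_{k+1}\ge a_k^2$. Hence $L\delta/m^2\ge q_N\ge c_2^{2^N}$. These two inequalities and $N\ge1$ prove the lemma. ∎

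### F. Proof of Theorems 1 and 2

We may assume that $N<\infty$ on the instances considered.

*Theorem 1.* It suffices to bound the worst-case $N$ from below by a constant times each term of (2). Lemma 5 handles the third term.

Run the strategy on $f_0$ with $G(0)=-\bar ge_1$. If $\Gamma(Q)\ge C_1$, Lemma 3 with $v=\bar g$ gives $N\ge c_1\Gamma(Q)$. Otherwise $N\ge1\ge\Gamma(Q)/C_1$. This handles the first term.

For the second term, put $X=\min\{\bar g/\delta,Q/\kappa^{5/2}\}$. The term vanishes if $X\le1$. If $1<X<4$, then $\Gamma(Q)=\kappa^{3/2}$, and the first term covers it. If $\kappa<\max\{2C_0,C_1\}$, Lemma 5 covers it.

In the remaining case, let $J=\lfloor\frac12\log_2X\rfloor\ge1$ and $v_j=2^{-j}\bar g$ for $0\le j\le J$. If $N>\kappa^{3/2}J$, we are done. Otherwise,
$$v_j\ge\delta\sqrt X\ge2\delta,\qquad Lv_j/m^2\ge\kappa^{5/2}\sqrt X\ge\kappa^{5/2}J\ge2C_0N .$$
Lemma 4 gives $W(v_j)\le8v_j^2$, and $\Gamma(Lv_j/m^2)=\kappa^{3/2}\ge C_1$. The intervals $[3v_j/4,5v_j/4]$ are disjoint. Applying Lemma 3 to each of them gives
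$$N\ge c_1\kappa^{3/2}(J+1)\ge\tfrac12c_1\kappa^{3/2}\log_2X .$$

*Theorem 2.* If $Q<2C_0$, the claim follows from $N\ge1$. Otherwise, start on $f_0$ with $G(0)=\bar g(e_2-e_1)/\sqrt2$.

On $f_0$, the velocity (1) equals $-\alpha x_k$. Until time $T$, the state therefore stays on the ray from the origin through $x_0$. Thus $w(u)=u$ and $W'(u)=2u<5w(u)$.

Every $u\in[0.6\bar g,0.7\bar g]$ satisfies $u\ge6\delta/5$ and $Lu/m^2\ge C_0$. By Lemma 2(b), no regular level in this interval is $\ell_0$-blind. Hence $NC_0m^2/L\ge\bar g/10$. ∎

### G. Proof of Lemma 6

We first freeze time at $t_k$. Dropping the index $k$ on $H$ and $\lambda$, put
$$d=-(H+\lambda I)^{-1}\nabla_xf(x_k,t_k),\qquad r=\|d\|\le\frac{g_k}{m+\lambda}.$$
For $s\in[0,1]$, define
$$P(s)=\nabla_xf(x_k+sd,t_k),\qquad y=P'(s),\qquad E(s)=y-Hd,\qquad\mu=\langle d,y\rangle .$$
Assumption 1 gives
$$\mu\ge mr^2,\qquad\|y\|^2\le K\mu,\qquad\|E(s)\|\le\min\{Lsr^2,Kr\}.$$
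Since $P(0)=-\lambda d-Hd$, we have
$$P(s)=-\lambda d-(1-s)y+R,\qquad R=(1-s)E(s)+\int_0^sE .$$
Here $\|R\|\le\rho:=r\min\{Lr/2,K\}$, because $(1-s)s+s^2/2\le1/2$. Therefore
$$\langle P,y\rangle\le-\lambda\mu-(1-s)\|y\|^2+\rho\|y\|. \tag{7}$$

*Case $Q_k\ge1/4$.* Let $s\le1/2$. We show that
$$\rho\le\lambda r/2,\qquad\rho\|y\|\le\lambda\mu/2+\|y\|^2/4. \tag{8}$$

If $\Gamma(Q_k)=Q_k^{2/3}$, then $\lambda^3=8L^2g_k^2/m$ and $\lambda\ge m/2$. Hence
$$\rho^2\le\frac{L^2g_k^2r^2}{4\lambda^2}=\frac{\lambda mr^2}{32}\le\min\Big\{\frac{\lambda\mu}{32},\frac{\lambda^2r^2}{16}\Big\}.$$
Together with $\rho\|y\|\le\rho^2+\|y\|^2/4$, this gives (8).

If $\Gamma(Q_k)=Q_k^{1/2}\kappa^{1/4}$, then $\rho\le Lg_kr/(2\lambda)=\lambda r/(8\sqrt\kappa)$. If $\Gamma(Q_k)=\kappa^{3/2}$, then $\rho\le Kr=\lambda r/(2\sqrt\kappa)$. In both cases, (8) follows from $r\|y\|\le r\sqrt{K\mu}\le\sqrt\kappa\,\mu$.

(When $n=1$ we have $r\|y\|=\mu$, so $\lambda=2m\min\{Q_k^{1/2},\kappa\}$ already gives (8).)

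By (7) and (8),
$$\langle P,y\rangle\le-\big(\lambda mr^2/2+\|y\|^2/4\big).$$
Also $P(0)=-\lambda d-y+E(s)$ and $\|E(s)\|\le\rho$, so $g_k\le\frac32\lambda r+\|y\|$. The Cauchy–Schwarz inequality gives
$$g_k^2\le\big(9\Gamma(Q_k)+4\big)\big(\lambda mr^2/2+\|y\|^2/4\big).$$
Thus $s_k\langle P,y\rangle\le-\gamma_kg_k^2$. Moreover, $\|y\|\le\|Hd\|+\rho\le\frac32g_k$.

*Case $Q_k<1/4$.* Here $\lambda=0$, $\|Hd\|=g_k$ and $\|E(s)\|\le Lr^2\le Q_kg_k$. Hence
$$(1-Q_k)g_k\le\|y\|\le(1+Q_k)g_k .$$
Since $\|y\|\ge mr$, we also have $\rho\le Q_kmr/2\le Q_k\|y\|/2$. For $s\le s_k=1-Q_k$, inequality (7) gives
$$s_k\langle P,y\rangle\le-\tfrac12s_kQ_k\|y\|^2\le-\tfrac12(1-Q_k)^3Q_kg_k^2\le-\gamma_kg_k^2 .$$
Taylor's formula gives $\|P(s_k)\|\le Q_kg_k+Lr^2/2\le\frac32Q_kg_k$.

*Time variation.* In both cases, $\bar P(s)=P(s_ks)$ satisfies, for $s\in[0,1]$,
$$\langle\bar P,\bar P'\rangle\le-\gamma_kg_k^2,\qquad\|\bar P'\|\le g_k,\qquad\|\bar P\|\le g_k .$$
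The last inequality follows from the first.

Let $\tilde P(s)=\nabla_xf(x_k+s\Delta_k,t_k+s\tau_k)$ be the true gradient along the step. Since $\|\Delta_k\|\le g_k/m$, both $\|\tilde P-\bar P\|$ and $\|\tilde P'-\bar P'\|$ are at most
$$\tau_k(C_{xt}+C_{xxt}g_k/m)=\gamma_kg_k/5 .$$
Therefore
$$\tau_k\dot V=\langle\tilde P,\tilde P'\rangle\le-\gamma_kg_k^2\Big(1-\frac25-\frac1{25}\Big)\le-\gamma_kV(t_k).$$
If $Q_k<1/4$, then $\|\tilde P(1)\|\le(\frac32+\frac1{25})Q_kg_k\le2Q_kg_k$. ∎

### H. Proof of Theorem 3

In step 2 of Algorithm 1, $V$ decreases by Lemma 6. In step 3, the gradient norm stays at most $\delta/2+C_{xt}\cdot\delta/(2C_{xt})=\delta$. Hence the strategy is monotone.

Whenever step 2 is used, $\delta/2<g_k\le\bar g$ and
$$\gamma_k\ge\min\Big\{\frac1{8+18\Gamma(Q)},\frac{L\delta}{10m^2}\Big\}.$$
By (4), the inter-sample times are bounded away from zero.

We now count the samples with $g_k>\delta$. Lemma 6 gives $g_{k+1}^2\le(1-\gamma_k)g_k^2$.

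First consider those with $Q_k\ge1/4$, grouped into the bands $2^{-j-1}\bar g<g_k\le2^{-j}\bar g$. A nonempty band has $2^{-j}Q\ge1/4$ and $2^{-j}\bar g>\delta$. It contains at most
$$1+\big(8+18\Gamma(2^{-j}Q)\big)\ln4=O\big(\Gamma(2^{-j}Q)\big)$$
samples.

The number of nonempty bands with $2^{-j}Q>\kappa^{5/2}$ is at most $1+2\ln_+\min\{\bar g/\delta,Q/\kappa^{5/2}\}$. For each of them, $\Gamma(2^{-j}Q)=\Gamma(Q)=\kappa^{3/2}$. For $q\le\kappa^{5/2}$ we have $\Gamma(q/2)\le\Gamma(q)/\sqrt2$, so the other bands contribute $O(\Gamma(Q))$ in total. This accounts for the first two terms of (2).

Once $Q_k<1/4$, Lemma 6 gives $2Q_{k+1}\le(2Q_k)^2$. The tolerance is then reached after $O\big(1+\ln\ln(3+m^2/(L\delta))\big)$ further samples. Since $\Gamma(Q)\ge1$, the total is $O(\Lambda)$. ∎

## References

[1] M. Fazlyab, C. Nowzari, G. J. Pappas, A. Ribeiro, and V. M. Preciado, "Self-triggered time-varying convex optimization," arXiv:1603.08593, 2016.

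[2] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," arXiv:1509.05196, 2015.

[3] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, "Time-varying convex optimization: Time-structured algorithms and applications," arXiv:2006.08500, 2020.

[4] B. Polyak and A. Tremba, "Solving underdetermined nonlinear equations by Newton-like method," arXiv:1703.07810, 2017.

[5] Yu. Nesterov and B. T. Polyak, "Cubic regularization of Newton method and its global performance," *Mathematical Programming*, vol. 108, 2006.

[6] R. A. Polyak, "Regularized Newton method for unconstrained convex optimization," *Mathematical Programming*, vol. 120, 2009.

[7] K. Mishchenko, "Regularized Newton method with global $O(1/k^2)$ convergence," arXiv:2112.02089, 2021.

[8] N. Doikov, K. Mishchenko, and Yu. Nesterov, "Super-universal regularized Newton method," arXiv:2208.05888, 2022.

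[9] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," arXiv:1705.07260, 2017.

[10] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM Journal on Optimization*, vol. 23, 2013.

[11] A. Anta and P. Tabuada, "To sample or not to sample: Self-triggered control for nonlinear systems," arXiv:0806.0709, 2008.

[12] M. Vaquero, P. Mestres, and J. Cortés, "Resource-aware discretization of accelerated optimization flows," arXiv:2009.09135, 2020.

[13] P. Ong and J. Cortés, "Performance-barrier-based event-triggered control with applications to network systems," arXiv:2108.12702, 2021.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," in *Advances in Neural Information Processing Systems*, 2021.
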